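# ATTAINABLE INACCURACY RATES

Claude

*Autonomous unpublished manuscript*

The inaccuracy rate of an estimator is the exponent with which the probability of an error larger than $\varepsilon$ tends to zero. For an arbitrary separable model and an arbitrary continuous real functional, the best possible behaviour of this rate as $\varepsilon\to0$ is determined. One estimator attains it at every parameter point, and no estimator improves on it outside a set of the first category.

Every Hellinger differentiable functional, real or vector valued, is shown to have an estimator attaining the information bound in Bahadur's sense at all points. This covers the centre of an unknown symmetric density, and also problems in which no $\sqrt n$-consistent estimator exists.

For fixed $\varepsilon$, equicontinuous systems of attainable rates are characterized by an inequality along exponential arcs. In shift families Hayashi's nonregular bound is always attained, and for smooth symmetric densities one estimator attains Sievers' bound for all small $\varepsilon$ at once.

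*AMS subject classifications.* Primary 62F12, 62G20; secondary 60F10.

*Key words and phrases.* Large deviations, inaccuracy rate, Bahadur efficiency, exponential convexity, adaptive estimation, nonregular models.

## 1. Introduction

Observations $X_1,X_2,\dots$ are drawn independently from a member of a family $\{P_\theta:\theta\in\Theta\}$. We identify $\theta$ with $P_\theta$ and give $\Theta$ the variation distance $V(P,Q)=\int|dP-dQ|$. The only standing assumption is that $\Theta$ is *separable*. This holds, for instance, for every family of Lebesgue densities on $\mathbb R^k$. For an estimator $\{T_n\}$ of $g(\theta)\in\mathbb R^d$, the inaccuracy rate is

$$e(\varepsilon,\theta)=-\limsup_{n\to\infty}n^{-1}\log\mathbb P_\theta(\|T_n-g(\theta)\|>\varepsilon).\tag{1.1}$$

The upper limit is used so that attainability statements hold along the whole sequence. We let $T_n$ take any value in $\mathbb R^d$; when $g(\Theta)$ is convex, requiring $T_n\in g(\Theta)$ would change none of the results.

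Write $K(Q,\theta)$ for the Kullback–Leibler information of a probability measure $Q$ with respect to $P_\theta$. Upper bounds for (1.1) rest on the following fact; cf. Bahadur, Gupta and Zabell (1980).

**PROPOSITION 1.1** (Bahadur). *If $K(Q,\theta)<e(\varepsilon,\theta)$, then $Q^n(\|T_n-g(\theta)\|>\varepsilon)\to0$.*

Indeed, $Q^n(A)\le e^{nc}P_\theta^n(A)+Q^n(\sum_i\log(dQ/dP_\theta)(X_i)>nc)$ for any event $A$, and one takes $c$ between the two numbers. Choosing $Q$ in the model shows that consistent estimators obey Bahadur's bound

$$e(\varepsilon,\theta)\le b(\varepsilon,\theta)=\inf\{K(\eta,\theta):\|g(\eta)-g(\theta)\|>\varepsilon\}.\tag{1.2}$$

Choosing $Q$ outside the model leads to the Chernoff index $C(\eta,\theta)=\inf_Q\max\{K(Q,\eta),K(Q,\theta)\}$, and in shift families to the bound $C(-\varepsilon,\varepsilon)$ of Sievers (1978).

Kester and Kallenberg (1986) proved that the maximum likelihood estimator attains (1.2) in convex exponential families, and explained why this cannot be expected without exponential convexity. For smooth shift families they attained Sievers' bound by an M-estimator depending on $\varepsilon$. Their work leaves two questions for a model that is not exponentially convex:

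(i) which rates can be attained for fixed $\varepsilon$;

(ii) how much of Bahadur's bound is lost as $\varepsilon\to0$.

The second question goes back to Bahadur (1960). A consistent estimator is *Bahadur efficient* at $\theta$ if $e(\varepsilon,\theta)/b(\varepsilon,\theta)\to1$ as $\varepsilon\to0$. Efficiency has been proved for particular estimators under conditions on the likelihood: see Fu (1973) for parametric families and Shen (2001) for sieve maximum likelihood estimators in general parameter spaces. For nonregular families with a real parameter, Hayashi (2006) derived a substitute for Bahadur's bound and examined its attainability for particular densities. A different theory results if $\varepsilon$ is given in advance and only the worst $\theta$ counts; see Puhalskii and Spokoiny (1998) and van Parys and Zwart (2026). Here one estimator must serve all $\theta$ and all small $\varepsilon$.

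Our main result, Theorem 3.1, gives the best local rate for every continuous real $g$. In its simplest form it states that for each $\kappa>0$ some estimator satisfies

$$\liminf_{\varepsilon\to0}\frac{e(\varepsilon,\theta)}{\varepsilon^\kappa}\ \ge\ \liminf_{\eta\to\theta}\ \inf_Q\frac{\{K(Q,\eta)^{1/\kappa}+K(Q,\theta)^{1/\kappa}\}^\kappa}{|g(\eta)-g(\theta)|^\kappa}\qquad\text{for all }\theta,\tag{1.3}$$

while for any estimator strict inequality is confined to a set of the first category. When likelihood ratios of nearby points are uniformly close to one and $b(\varepsilon,\theta)\sim\beta(\theta)\varepsilon^\kappa$, the attainable fraction of Bahadur's bound is therefore exactly $\min(1,2^{\kappa-2})$.

In Section 4 it is shown that Hellinger differentiability of $g$ alone, in any dimension $d$, makes the information bound attainable at every point. No entropy, compactness or exponential moment condition is needed, nor continuity of the derivative. In particular the adaptation phenomenon of Stein (1956) and Stone (1975) holds for large deviations, over the class of all symmetric densities. This is the model of Example 2.1(ii) of Kester and Kallenberg (1986), in which (1.2) cannot be attained for all $\varepsilon$ and $\theta$.

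Question (i) is answered for real $g$ in Section 2, under an equicontinuity condition. Section 5 applies the results to shift families. All our estimators are existence constructions; no claim is made about their computation or their behaviour in small samples.

## 2. Fixed errors, exponential arcs

A mixture $\mu$ of a countable dense subset of $\Theta$, with positive weights, dominates the model. Lower case letters denote $\mu$-densities. If $P_\theta$ and $P_\eta$ are not mutually singular, the *exponential arc* between them consists of the measures $R_\alpha$, $0\le\alpha\le1$, with densities

$$e^{-\Lambda(\alpha)}p_\theta^{1-\alpha}p_\eta^\alpha1_{\{p_\theta p_\eta>0\}},$$

where $\Lambda(\alpha)$ normalizes. A model is exponentially convex if it contains all these arcs. For every $Q$ and $0<\alpha<1$,

$$(1-\alpha)K(Q,\theta)+\alpha K(Q,\eta)=K(Q,R_\alpha)-\Lambda(\alpha).\tag{2.1}$$

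We start with two standard facts. Put $h_2(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$.

**LEMMA 2.1.** (i) *If $Q_1\ge(1-\tau)Q$, where $0<\tau<1$, then*
$$K(Q,\theta)\le\{K(Q_1,\theta)+h_2(\tau)\}/(1-\tau).$$

(ii) *If $K(Q,\theta)$ and $K(Q,\eta)$ are finite, some $R_\alpha$ satisfies both $K(R_\alpha,\theta)\le K(Q,\theta)$ and $K(R_\alpha,\eta)\le K(Q,\eta)$.*

**PROOF.** (i) Write $Q_1=(1-\tau)Q+\tau Q'$. Bounding $q_1$ inside the logarithm from below by $(1-\tau)q$ and $\tau q'$, respectively, gives $K(Q_1,\theta)\ge(1-\tau)K(Q,\theta)+\tau K(Q',\theta)-h_2(\tau)$.

(ii) Each inequality defines a closed subset of $[0,1]$, since $R_\alpha$ is continuous in variation and $K$ is lower semicontinuous. As $Q$ is concentrated on $\{p_\theta p_\eta>0\}$, the first set contains $0$ and the second contains $1$. Applying (2.1) to $Q$ and to $R_\alpha$ shows that every $\alpha\in(0,1)$ lies in one of them. Hence they meet. □

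Let $B(\theta,r)=\{Q:K(Q,\theta)\le r\}$. The data will enter only through a histogram. Slowly refined partitions are a familiar device in large deviation testing; cf. Tusnády (1977) and Barron (1989).

**LEMMA 2.2.** *There are statistics $\hat Q_n$, each taking finitely many values among the probability measures with a $\mu$-density, such that for all $\theta\in\Theta$, $r\ge0$ and $\tau>0$*

$$\mathbb P_\theta\big(V(\hat Q_n,Q)>\tau\text{ for all }Q\in B(\theta,r)\big)\le e^{-nr+o(n)}.$$

**PROOF.** By separability all $p_\theta$ have versions measurable with respect to one countably generated $\sigma$-field. Let $\pi_n$ be nested finite partitions generating it, where $\pi_n$ has at most $\sqrt n$ cells. Let $\nu_n$ be the empirical measure and put $\hat q_n=\nu_n(A)/\mu(A)$ on $A\in\pi_n$. If an observation falls in a $\mu$-null cell, put $\hat Q_n=\mu$.

By the multinomial bound of Hoeffding (1965), outside an event of probability at most $(n+1)^{\sqrt n}e^{-nr}$ we have
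$$\sum_{A\in\pi_n}\nu_n(A)\log\{\nu_n(A)/P_\theta(A)\}\le r.$$
In that case put $y=\nu_n(A)/P_\theta(A)$ on $A$, with $0/0=0$, and $dQ=y\,dP_\theta$. Then $Q\in B(\theta,r)$ and $\hat q_n=y\bar p_n$, where $\bar p_n=E_\mu(p_\theta\mid\pi_n)$. Since $y\log y\ge-1$, for every $M>1$

$$V(\hat Q_n,Q)\le M\int|\bar p_n-p_\theta|\,d\mu+2Q(y>M)\le M\int|\bar p_n-p_\theta|\,d\mu+\frac{2(r+1)}{\log M}.$$

The integral is nonrandom and tends to zero by martingale convergence. Choose $M$ large and then $n$ large. □

In the rest of this section $g$ is real. We prescribe rates through the radius $\rho(\theta,r)$ to be guaranteed with exponent $r$. An estimator *attains $\rho$ up to $r_1$* if

$$e(\varepsilon,\theta)\ge r\quad\text{whenever }\theta\in\Theta,\ 0\le r\le r_1\text{ and }\varepsilon>\rho(\theta,r).$$

The construction below intersects intervals belonging to all points and all levels. Related devices are used by Donoho and Liu (1991), who assemble estimators from tests, and by Devroye, Lerasle, Lugosi and Oliveira (2016), who combine confidence levels. Note that $\delta$ in the next lemma may depend on $\theta$ in an arbitrary way.

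**LEMMA 2.3.** *Let $r_1<\infty$ and $\rho:\Theta\times[0,r_1]\to[0,\infty]$. Suppose that for each triple $(\theta,r,a)$ with $\rho(\theta,r)<\infty$ and $a>0$ there is $\delta>0$ such that, for all $\eta\in\Theta$, $s\in[0,r_1]$ and $Q$,*

$$K(Q,\theta)\le r+\delta,\ \ K(Q,\eta)\le s+\delta\ \Longrightarrow\ |g(\eta)-g(\theta)|\le\rho(\theta,r)+\rho(\eta,s)+a.\tag{2.2}$$

*Then some estimator attains $\rho$ up to $r_1$.*

**PROOF.** For each triple choose $\tau\in(0,1)$ so small that $\{s+h_2(\tau)\}/(1-\tau)\le s+\delta$ for all $s\le r_1$. Call the triple *active* if $V(\hat Q_n,Q_1)\le\tau$ for some $Q_1\in B(\theta,r)$. Associate with it the closed interval with centre $g(\theta)$ and radius $\rho(\theta,r)+a$.

Let $(\theta,r,a)$ and $(\eta,s,a')$ be active, and suppose that the first has the larger value of $\tau$. There are $Q_1\in B(\theta,r)$ and $Q_2\in B(\eta,s)$ with $V(Q_1,Q_2)\le2\tau$. Let $Q$ have density proportional to $\min(q_1,q_2)$. Then $Q_1,Q_2\ge(1-\tau)Q$, so Lemma 2.1(i) gives the premise of (2.2) with the $\delta$ of the first triple. Thus the two intervals meet.

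Compact intervals that meet pairwise have a common point. Let $T_n$ be such a point, or $0$ if no triple is active. Being a function of $\hat Q_n$, it is measurable. If $|T_n-g(\theta)|>\rho(\theta,r)+a$, then $(\theta,r,a)$ is not active, and Lemma 2.2 applies. □

**THEOREM 2.4.** *Let $0<r_0<\infty$ and let $\rho:\Theta\times[0,r_0]\to[0,\infty)$ be nondecreasing in $r$. Assume that for each $\theta$ the functions $\rho(\eta,\cdot)$ with $C(\eta,\theta)\le r_0$ are equicontinuous. Then $\rho$ is attainable up to every $r_1<r_0$ if and only if*

$$|g(\eta)-g(\theta)|\le\rho(\theta,K(R_\alpha,\theta))+\rho(\eta,K(R_\alpha,\eta))\tag{2.3}$$

*for all $\eta,\theta$ and all points of the arc between them at which both informations are less than $r_0$.*

**PROOF.** For necessity take $r\in(K(R_\alpha,\theta),r_0)$, $s\in(K(R_\alpha,\eta),r_0)$ and an estimator attaining $\rho$ up to $\max(r,s)$. Let $\varepsilon>\rho(\theta,r)$ and $\varepsilon'>\rho(\eta,s)$. By Proposition 1.1, with $R_\alpha^n$-probability tending to one, $T_n$ is within $\varepsilon$ of $g(\theta)$ and within $\varepsilon'$ of $g(\eta)$. Hence $|g(\eta)-g(\theta)|\le\varepsilon+\varepsilon'$, and (2.3) follows by continuity.

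For sufficiency fix $r_1<r_0$ and $(\theta,r,a)$. Choose $0<\delta<r_0-r_1$ such that $\rho(\eta,s+\delta)\le\rho(\eta,s)+a/2$ whenever $s\le r_1$ and $C(\eta,\theta)\le r_0$. The premise of (2.2) implies $C(\eta,\theta)\le r_0$. By Lemma 2.1(ii) and (2.3) it also implies $|g(\eta)-g(\theta)|\le\rho(\theta,r+\delta)+\rho(\eta,s+\delta)$. So Lemma 2.3 applies. □

**REMARK 2.1.** Let $\omega(\theta,r)=\sup\{|g(\eta)-g(\theta)|:K(\eta,\theta)\le r\}$. Attaining $\omega$ up to $r_1$ is the same as having $e(\varepsilon,\theta)\ge\min\{b(\varepsilon-,\theta),r_1\}$ for all $\varepsilon$ and $\theta$. Under the equicontinuity assumption, (2.3) with $\rho=\omega$ is therefore necessary and sufficient for Bahadur's bound to be attainable in this sense. If $R_\alpha$ belongs to the model, (2.3) follows from the triangle inequality. This accounts for the role of exponential convexity.

## 3. Small errors

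Let $w$ be an increasing homeomorphism of $[0,\infty]$. Define

$$D(\eta,\theta)=\inf_Q\{w(K(Q,\eta))+w(K(Q,\theta))\},\qquad L(\theta)=\limsup_{\eta\to\theta,\ \eta\ne\theta}\frac{\|g(\eta)-g(\theta)\|}{D(\eta,\theta)},$$

with $L(\theta)=0$ at isolated points. By Lemma 2.1(ii) the infimum may be restricted to the exponential arc. The local performance of an estimator is measured by

$$S(\theta)=\limsup_{\varepsilon\to0}\frac{\varepsilon}{w(e(\varepsilon,\theta))},$$

small values being desirable. For $w(r)=r^{1/\kappa}$ the inequality $S\le L$ is (1.3).

**THEOREM 3.1.** (i) *For every $g:\Theta\to\mathbb R$ there is an estimator with*
$$S(\theta)\le L(\theta)\quad\text{for all }\theta\in\Theta.$$
*At each continuity point of $g$ it satisfies $e(\varepsilon,\theta)>0$ for all $\varepsilon>0$.*

(ii) *If $g:\Theta\to\mathbb R^d$ is continuous, then for every estimator the set $\{\theta:S(\theta)<L(\theta)\}$ is of the first category in $\Theta$.*

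The proof uses the following properties of $D$.

**LEMMA 3.2.** *$D$ is upper semicontinuous on $\Theta\times\Theta$ and positive off the diagonal. Moreover, $D(\eta,\theta)\to0$ if and only if $\eta\to\theta$.*

**PROOF.** Let $\eta_j\to\eta$ and $\theta_j\to\theta$, let $K(Q,\eta)$ and $K(Q,\theta)$ be finite, and let $0<u<1$. Put
$$A_j=\{p_{\theta_j}\ge(1-u)p_\theta,\ p_{\eta_j}\ge(1-u)p_\eta\}.$$
Since $Q\ll P_\theta$ and $Q\ll P_\eta$, we have $Q(A_j)\to1$. For $Q_j=Q(\cdot\mid A_j)$, Lemma 2.1(i) gives $\limsup K(Q_j,\theta_j)\le K(Q,\theta)-\log(1-u)$, and likewise for $\eta$. Letting $u\to0$ proves upper semicontinuity. The remaining assertions follow from $D(\theta,\theta)=0$ and Pinsker's inequality $V^2\le2K$. □

**PROOF OF THEOREM 3.1.** (i) We divide each difference $|g(\eta)-g(\theta)|$ between its two endpoints, in such a way that distant points contribute nothing at small exponents. For $0<D<\infty$ put $\gamma=\min(D,\frac14)$ and

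$$\varphi_D(x)=\min\Big\{1,\frac{(x/D-\gamma)^+}{1-2\gamma}\Big\},\qquad x\ge0.$$

Then $\varphi_D(x)+\varphi_D(y)\ge1$ whenever $x+y\ge D$. With $\sup\varnothing=0$, define

$$m(\theta,x)=\sup_{\eta:\,0<D(\eta,\theta)<\infty}|g(\eta)-g(\theta)|\,\varphi_{D(\eta,\theta)}(x),\qquad\rho(\theta,r)=\inf_{x>w(r)}m(\theta,x).$$

We verify (2.2) with $r_1=1$. Given $(\theta,r,a)$, choose $x>w(r)$ with $m(\theta,x)\le\rho(\theta,r)+a$. Then choose $\delta$ such that $w(s+\delta)-w(s)\le\frac12\{x-w(r)\}$ for all $s\in[0,1]$. The premise of (2.2) gives
$$D(\eta,\theta)\le w(r+\delta)+w(s+\delta)\le x+w(s).$$
Since $D$ is symmetric and $m$ is nondecreasing in $x$,
$$|g(\eta)-g(\theta)|\le m(\theta,x)+m(\eta,w(s))\le\rho(\theta,r)+a+\rho(\eta,s).$$
By Lemma 2.3 some estimator attains $\rho$ up to $1$.

If $x<1/16$, then $\varphi_D(x)>0$ forces $\gamma=D<\sqrt x$. Therefore

$$m(\theta,x)\le\frac1{1-2\sqrt x}\ \sup_{0<D(\eta,\theta)<\sqrt x}|g(\eta)-g(\theta)|\min\Big\{1,\frac{x}{D(\eta,\theta)}\Big\}.\tag{3.1}$$

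By Lemma 3.2, $\rho(\theta,r)\to0$ as $r\to0$ at each continuity point of $g$, which proves the second assertion. Also $\limsup_{r\to0}\rho(\theta,r)/w(r)\le L(\theta)$. If $c>L(\theta)$ and $\varepsilon$ is small, then $r=w^{-1}(\varepsilon/c)$ satisfies $\rho(\theta,r)<\varepsilon$. Hence $w(e(\varepsilon,\theta))\ge\varepsilon/c$, and $S(\theta)\le c$.

(ii) For rational $c>0$ and integer $k\ge1$ let
$$E_{c,k}=\{\theta:w(e(\varepsilon,\theta))\ge\varepsilon/c\text{ for all }0<\varepsilon\le1/k\}.$$
Let $\eta,\theta\in E_{c,k}$. If $c\,w(K(Q,\theta))<\varepsilon\le1/k$ and $c\,w(K(Q,\eta))<\varepsilon'\le1/k$, Proposition 1.1 applies at both points and gives $\|g(\eta)-g(\theta)\|\le\varepsilon+\varepsilon'$. Thus

$$\|g(\eta)-g(\theta)\|\le cD(\eta,\theta)\quad\text{whenever }cD(\eta,\theta)<1/k.$$

By continuity of $g$ and upper semicontinuity of $D$, this statement extends to $\eta,\theta$ in the closure $\bar E_{c,k}$. Hence $L\le c$ on the interior of $\bar E_{c,k}$.

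Now if $S(\theta)<c<L(\theta)$, then $\theta$ belongs to some $E_{c,k}$ and must lie on the boundary of $\bar E_{c,k}$. These countably many boundaries are nowhere dense. □

**REMARK 3.1.** Part (ii) has content when $\Theta$ is a Baire space, for example when it is complete or locally compact. The exceptional set cannot be dropped, even for consistent estimators: in the uniform shift family one may report $\theta_0$ whenever the sample is compatible with $\theta_0$.

Part (i) has a deterministic relative in the theorem of De Ponti and Somaglia (2025) on extending a real Lipschitz function while preserving its slopes; see also Di Marino, Gigli and Pratelli (2020).

To compare Theorem 3.1 with Bahadur's bound, consider points $\theta$ at which

$$\operatorname{ess\,sup}|\log(p_\eta/p_\theta)|\to0\ \text{ as }\eta\to\theta,\qquad b(\varepsilon,\theta)\sim\beta\varepsilon^\kappa\ \text{ as }\varepsilon\to0,\tag{3.2}$$

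with $0<\beta=\beta(\theta)<\infty$. It is understood that $P_\eta$ and $P_\theta$ are equivalent for $\eta$ near $\theta$.

**COROLLARY 3.3.** *Let $g$ be real and continuous.*

(i) *One consistent estimator is Bahadur efficient at every $\theta$ at which (3.2) holds with some $\kappa=\kappa(\theta)\ge2$.*

(ii) *If (3.2) holds everywhere with a common $\kappa\in(0,2)$, some consistent estimator has $\liminf_{\varepsilon\to0}e/b\ge2^{\kappa-2}$ everywhere. No estimator has a larger lower limit outside a set of the first category.*

**PROOF.** Along the arc, $\Lambda''(\alpha)$ is the variance of $\log(p_\eta/p_\theta)$ under $R_\alpha$, and

$$K(R_\alpha,\theta)=\int_0^\alpha t\Lambda''(t)\,dt,\qquad K(R_\alpha,\eta)=\int_\alpha^1(1-t)\Lambda''(t)\,dt.\tag{3.3}$$

As $\eta\to\theta$, $dR_\alpha/dP_\theta\to1$ uniformly, so $\Lambda''(\alpha)\sim\Lambda''(0)$ uniformly in $\alpha$. The two informations in (3.3) are thus asymptotic to $\alpha^2K(\eta,\theta)$ and $(1-\alpha)^2K(\eta,\theta)$. For $w(r)=r^{1/\lambda}$ with $\lambda\le2$, minimization over $\alpha$ yields
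$$D(\eta,\theta)\sim2^{1-2/\lambda}K(\eta,\theta)^{1/\lambda}.$$
Further, (3.2) and continuity of $g$ give $\limsup_{\eta\to\theta}|g(\eta)-g(\theta)|^\kappa/K(\eta,\theta)=1/\beta$.

For (ii) take $\lambda=\kappa$. Then $L(\theta)^{-\kappa}=2^{\kappa-2}\beta$, and Theorem 3.1 applies.

For (i) take $\lambda=2$. Then $|g(\eta)-g(\theta)|\le(1+o(1))\beta^{-1/\kappa}D^{2/\kappa}$. Since $D^{2/\kappa}\min(1,x/D)\le x^{2/\kappa}$, (3.1) gives $\rho(\theta,r)\le(1+o(1))(r/\beta)^{1/\kappa}$. Hence $e(\varepsilon,\theta)\ge(1-o(1))\beta\varepsilon^\kappa$, and (1.2) completes the proof. □

**EXAMPLE 3.1.** Let $\Theta$ consist of the positive Lebesgue densities on $[-1,1]$ with $|p(x)-p(y)|\le M|x-y|^s$, where $0<s<1$, and let $g(\theta)=p_\theta(0)$. Convergence in $\Theta$ is uniform convergence, so $g$ is continuous and the first part of (3.2) holds.

Suppose that $p_\theta$ is Lipschitz and has Hölder constant less than $M$. Then the second part holds with
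$$\kappa=2+1/s,\qquad\beta=\frac1{2p_\theta(0)}\int\{(1-M|y|^s)^+\}^2dy.$$
To see this, use $K(\eta,\theta)\sim\frac12\int(p_\eta-p_\theta)^2/p_\theta$. A change of $\varepsilon$ at the origin forces $|p_\eta-p_\theta|(x)\ge\varepsilon-(M+o(1))|x|^s$ for $|x|^s\le\varepsilon/M$. Conversely, for $M'<M$ and small $\varepsilon$, adding $(\varepsilon-M'|x|^s)^+$ to $p_\theta$ and normalizing gives a member of $\Theta$. So one estimator of the density at a point is Bahadur efficient at all such $\theta$.

## 4. Differentiable functionals

Now let $g$ take values in $\mathbb R^d$, with the Euclidean norm. Write $f_\theta=\sqrt{p_\theta}$, let $\|\cdot\|_2$ be the norm of $L^2(\mu)$, and put $H(\eta,\theta)=\|f_\eta-f_\theta\|_2$. Recall that $H^2\le V\le 2H$ and $H^2\le K$.

The functional $g$ is *Hellinger differentiable* at $\theta$ if there is $\psi_\theta\in L^2(P_\theta)^d$ such that, as $\eta\to\theta$,

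$$g(\eta)-g(\theta)=A_\theta(f_\eta-f_\theta)+o(H(\eta,\theta)),\qquad A_\theta v=2\int\psi_\theta f_\theta v\,d\mu.\tag{4.1}$$

Let $\sigma^2(\theta)$ be the largest eigenvalue of $E_\theta\psi_\theta\psi_\theta^{\mathsf T}$.

**THEOREM 4.1.** *If $g$ is Hellinger differentiable at every point, there is a consistent estimator with*

$$\liminf_{\varepsilon\to0}\frac{e(\varepsilon,\theta)}{\varepsilon^2}\ge\frac1{2\sigma^2(\theta)}\qquad\text{for all }\theta\in\Theta.\tag{4.2}$$

**REMARK 4.1.** Suppose that $\sigma^2(\theta)>0$ is the information bound in the following sense: for each $a>0$ there is a path $\eta_t$ with $\|g(\eta_t)-g(\theta)\|\ge t$ and $K(\eta_t,\theta)\le(1+a)t^2/(2\sigma^2(\theta))$ for small $t$. Then (1.2) and (4.2) show that the estimator is Bahadur efficient at $\theta$.

Sharpness can also be stated without assumptions on $K$. For $w(r)=\sqrt r$, the choice $Q=R_{1/2}$ in (2.1) gives $D\le(\sqrt2+o(1))H$. So if $\limsup_{\eta\to\theta}\|g(\eta)-g(\theta)\|/H(\eta,\theta)=2\sigma(\theta)$ for all $\theta$, Theorem 3.1(ii) shows that (4.2) can be improved only on a set of the first category.

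For $d>1$, balls that meet pairwise need not have a common point. We use instead the argument of Kirszbraun (1934), adapted to constants that vary from point to point.

**LEMMA 4.2.** *Let $x_i$ be points of a Hilbert space, $y_i\in\mathbb R^d$ and $0\le\ell_i<\infty$, where $i$ ranges over any set. If*
$$\|y_i-y_j\|\le\min(\ell_i,\ell_j)\|x_i-x_j\|\quad\text{for all }i,j,$$
*then some $t\in\mathbb R^d$ satisfies $\|t-y_i\|\le\ell_i\|x_i\|$ for all $i$.*

**PROOF.** By compactness we may assume that the index set is finite. Let $t$ minimize $\max_i\{\|t-y_i\|^2-\ell_i^2\|x_i\|^2\}$, with minimum $m$. Then $t=\sum\lambda_iy_i$ for probability weights $\lambda_i$ on the indices attaining the maximum. For two such indices,

$$2\langle y_i-t,y_j-t\rangle=2m+\ell_i^2\|x_i\|^2+\ell_j^2\|x_j\|^2-\|y_i-y_j\|^2\ge2m+2\min(\ell_i^2,\ell_j^2)\langle x_i,x_j\rangle.$$

Multiplying by $\lambda_i\lambda_j/2$ and summing gives
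$$0\ge m+\int_0^\infty\Big\|\sum_{i:\,\ell_i^2>s}\lambda_ix_i\Big\|^2ds.$$
Hence $m\le0$. □

Applied to the root densities themselves, the lemma would lose a factor two in (4.2), because only $H^2\le K$ holds in general. We therefore stretch the root densities near a given one. Let $a$ be the square root of a probability density and let $0<c\le1$. Write $[x]_v$ for $x$ truncated to $[-v,v]$, and put

$$\Phi(f)=f-a+[f-a]_{ca}.$$

Then $\Phi(a)=0$ and, pointwise, $\Phi(f)-\Phi(\tilde f)$ is $f-\tilde f$ times a factor in $[1,2]$.

**LEMMA 4.3.** (i) *If $Q\in B(\theta,r)$ and $\|\sqrt q-a\|_2\le\delta$, then $\|\Phi(f_\theta)\|_2\le\sqrt{2(1+c)r}+2\delta$.*

(ii) *If $\|f_\theta-a\|_2\le c^2$ and $\|f-a\|_2\le c^2$, then*
$$\|A_\theta(f-f_\theta)\|\le\{\sigma(\theta)+\tau_\theta(c)\}\,\|\Phi(f)-\Phi(f_\theta)\|_2,$$
*where $\tau_\theta(c)^2=\sup\{E_\theta\|\psi_\theta\|^21_B:P_\theta(B)\le9c^2\}$ tends to zero with $c$.*

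**PROOF.** (i) Pointwise, $\Phi(f)$ is a Lipschitz function of $a$ with constant $2$. So we may take $a=\sqrt q$ and $\delta=0$. We have $K(Q,\theta)=\int k\,d\mu$, where $k=a^2\log(a^2/f_\theta^2)-a^2+f_\theta^2$. Where $a>0$, write $f_\theta=a(1+x)$ and $y=[x]_c$. Then
$$x-\log(1+x)\ge y-\log(1+y)\ge\frac{y^2}{2(1+c)},$$
and hence

$$k=a^2\{x^2+2x-2\log(1+x)\}\ge\frac{a^2(x^2+y^2)}{1+c}\ge\frac{a^2(x+y)^2}{2(1+c)}=\frac{\Phi(f_\theta)^2}{2(1+c)}.$$

Where $a=0$ we have $k=\Phi(f_\theta)^2$. Now integrate.

(ii) Let $B=\{|f_\theta-a|>ca\}\cup\{|f-a|>ca\}$. Then $\|a1_B\|_2\le2c$, so $P_\theta(B)\le(2c+c^2)^2\le9c^2$. Put $v=\Phi(f)-\Phi(f_\theta)$ and write $2(f-f_\theta)=v+v'$. The function $v'$ vanishes off $B$, and $|v'|\le|v|$. By the Cauchy–Schwarz inequality,
$$\Big\|\int\psi_\theta f_\theta v\,d\mu\Big\|\le\sigma(\theta)\|v\|_2,\qquad\Big\|\int\psi_\theta f_\theta v'\,d\mu\Big\|\le\tau_\theta(c)\|v\|_2.\qquad\square$$

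**PROOF OF THEOREM 4.1.** Take $\hat Q_n$ from Lemma 2.2 and put

$$a=\sqrt{\hat q_n},\qquad h=n^{-1}+\inf_\eta\|f_\eta-a\|_2,\qquad c=h^{1/4}.$$

If $h>1$, put $T_n=0$. Otherwise let $N=\{\eta:\|f_\eta-a\|_2\le c^2\}$ and choose $\zeta$ with $\|f_\zeta-a\|_2\le h$; thus $\zeta\in N$. For $\eta\in N$ define

$$\ell(\eta)=\sup_{\xi\in N,\ \xi\ne\eta}\frac{\|g(\xi)-g(\eta)\|}{\|\Phi(f_\xi)-\Phi(f_\eta)\|_2}.$$

Let $N'=\{\eta\in N:\ell(\eta)\le1/c\}\cup\{\zeta\}$. Of two distinct points of $N'$, at least one has $\ell\le1/c$. So Lemma 4.2 applies with the constants $\min\{\ell(\eta),1/c\}$, and provides a point $T_n$ with

$$\|T_n-g(\eta)\|\le\min\{\ell(\eta),1/c\}\,\|\Phi(f_\eta)\|_2,\qquad\eta\in N'.\tag{4.3}$$

As before, $T_n$ is a function of $\hat Q_n$ and is measurable.

Fix $\theta$, let $r>0$ be small and let $n\ge1/r$. Outside an event of probability at most $e^{-nr+o(n)}$, there is $Q\in B(\theta,r)$ with $V(\hat Q_n,Q)\le r^2$, and hence $\|\sqrt q-a\|_2\le r$. In that case $\|f_\theta-a\|_2\le u$ and $h\le u$, where $u=\sqrt r+2r$. We claim that then

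$$\|T_n-g(\theta)\|\le\{\sigma(\theta)+o(1)\}\sqrt{2r}.\tag{4.4}$$

Here and below the remainders refer to $r\to0$ and have bounds depending only on $\theta$ and $r$.

Suppose first that $\theta\in N$. Every $\xi\in N$ has $H(\xi,\theta)\le2\sqrt u$. By (4.1) and Lemma 4.3(ii), $\ell(\theta)\le\sigma(\theta)+o(1)$. Since $1/c\ge u^{-1/4}$, we have $\theta\in N'$ for small $r$. Now (4.3) and Lemma 4.3(i) give (4.4).

Suppose next that $\theta\notin N$, so that $c^2<u$. By (4.3),
$$\|T_n-g(\zeta)\|\le2h/c=2c^3\le2u^{3/2}.$$
Since $\|f_\zeta-a\|_2\le h\le u^2$, (4.1) gives $g(\zeta)-g(\theta)=A_\theta(a-f_\theta)+o(u)$. Both parts of Lemma 4.3, applied with $f=a$ and with $\sqrt u$ in place of $c$, show that $\|A_\theta(a-f_\theta)\|\le\{\sigma(\theta)+o(1)\}\sqrt{2r}$. Again (4.4) follows.

Thus for every $\sigma'>\sigma(\theta)$ we have $e(\sigma'\sqrt{2r},\theta)\ge r$ for all small $r$. This proves (4.2) and consistency. □

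**EXAMPLE 4.1.** Let $\Theta\subset\mathbb R^d$ be open and $g(\theta)=\theta$. Suppose that the family is differentiable in quadratic mean with nonsingular information $I(\theta)$, and that $V(\eta,\theta)\to0$ implies $\|\eta-\theta\|\to0$. Then (4.1) holds with $\psi_\theta$ equal to $I(\theta)^{-1}$ times the score. Under these assumptions alone, one estimator has $\liminf e(\varepsilon,\theta)/\varepsilon^2\ge\frac12\lambda_{\min}(I(\theta))$ for all $\theta$.

**EXAMPLE 4.2.** Let $\Theta$ consist of *all* Lebesgue densities on $\mathbb R$ that are symmetric about some point, and let $g(\theta)$ be that point. Fix $\theta$, say with $g(\theta)=0$, and let $f$ be the root of its Lebesgue density. The Fisher information is $I=4\|f'\|_2^2$ if $f$ is absolutely continuous with $f'\in L^2$, and $I=\infty$ otherwise.

The function $d(t)=\|f-f(\cdot-t)\|_2$ is bounded away from zero outside each neighbourhood of $0$, and $d(t)/|t|\to\frac12\sqrt I$ as $t\to0$ by Plancherel's theorem. If $\eta$ has centre $\delta$, reflection about $\delta$ gives $d(2\delta)\le2H$, where $H=H(\eta,\theta)$. So if $I=\infty$, then $\delta=o(H)$ and (4.1) holds with $\psi_\theta=0$.

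If $I<\infty$, then $\delta=O(H)$. By symmetry $\langle f'(\cdot-\delta),f_\eta\rangle=0=\langle f',f\rangle$. Therefore

$$\langle f',f_\eta-f\rangle=\langle f'(\cdot-\delta),f_\eta-f\rangle+o(H)=-\langle f',f(\cdot+\delta)\rangle+o(H)=-\tfrac14I\delta+o(H).$$

This is (4.1) with $\psi_\theta=-2f'/(If)$ and $\sigma^2=1/I$. Finally, the density proportional to $f(x)f(x-2\delta)$ has centre $\delta$, and its information with respect to $P_\theta$ is $-\log\{1-\frac12d(2\delta)^2\}\sim\frac12I\delta^2$. By (1.2) and Theorem 4.1, a single estimator satisfies

$$\lim_{\varepsilon\to0}\varepsilon^{-2}e(\varepsilon,\theta)=\tfrac12I$$

at every symmetric density, whether $I$ is finite or not.

**EXAMPLE 4.3.** Let $\Theta$ consist of the Lebesgue densities on $[0,1]$ bounded by $M>1$, and let $g(\theta)=\int p_\theta^2$. Then (4.1) holds with $\psi_\theta=2\{p_\theta-g(\theta)\}$ and remainder $O(H^2)$. If $p_\theta$ is nonconstant and $\operatorname{ess\,sup}p_\theta<M$, the path $p_\theta(1+t\psi_\theta)$ shows that the estimator of Theorem 4.1 is Bahadur efficient at $\theta$.

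In this problem Ritov and Bickel (1990) proved that no estimator converges at a rate $n^{-\gamma}$, $\gamma>0$, at all points. The information bound can thus be attainable in Bahadur's sense when it is unattainable in Fisher's.

## 5. Shift families

Let $P_\theta$ have Lebesgue density $p(x-\theta)$, $\theta\in\mathbb R$, and let $g(\theta)=\theta$. Convergence in variation is then ordinary convergence of $\theta$.

Let $G$ be an increasing homeomorphism of $[0,\infty]$ with $G(x\Delta)/G(\Delta)\to x^\kappa$ as $\Delta\downarrow0$, where $\kappa>0$. Suppose that

$$-\frac1{G(\Delta)}\log\int p(x)^sp(x-\Delta)^{1-s}dx\to I(s),\qquad0<s<1.\tag{5.1}$$

For $\kappa\ne1$ put $M(s)=s(1-s)\{s^{1/(\kappa-1)}+(1-s)^{1/(\kappa-1)}\}^{1-\kappa}$, and define

$$J=\begin{cases}\sup_sI(s)/M(s),&\kappa<1,\\ 2I(\frac12),&\kappa=1,\\ \inf_sI(s)/M(s),&\kappa>1.\end{cases}$$

Hayashi (2006, Theorem 2) proved that, if (5.1) holds uniformly in $s$, every estimator satisfies
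$$\liminf_{\varepsilon\to0}\ \inf_{|\eta-\theta|\le\varepsilon}e(\varepsilon,\eta)/G(\varepsilon)\le J.$$
This bound is always attained.

**THEOREM 5.1.** *Under (5.1) there is a consistent estimator with $\liminf_{\varepsilon\to0}\inf_\theta e(\varepsilon,\theta)/G(\varepsilon)\ge J$.*

**PROOF.** Apply Theorem 3.1(i) with $w=G^{-1}$. The function $\rho$ in its proof does not depend on $\theta$, so it suffices to show that $\liminf_{\Delta\downarrow0}D(\Delta,0)/\Delta\ge J^{1/\kappa}$.

Take $\Delta_j\downarrow0$ and any $Q_j$. Along a subsequence, $K(Q_j,0)/G(\Delta_j)\to x$ and $K(Q_j,\Delta_j)/G(\Delta_j)\to y$ in $[0,\infty]$. By regular variation,
$$\{w(K(Q_j,0))+w(K(Q_j,\Delta_j))\}/\Delta_j\to x^{1/\kappa}+y^{1/\kappa}.$$
Call this limit $A^{1/\kappa}$. We must show $A\ge J$, and may assume $A<\infty$. Write $x=At^\kappa$ and $y=A(1-t)^\kappa$ with $0\le t\le1$. By (2.1),

$$I(s)\le A\{st^\kappa+(1-s)(1-t)^\kappa\},\qquad0<s<1.$$

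For $\kappa=1$ take $s=\frac12$. For $\kappa<1$ the maximum over $t$ of the expression in braces is $M(s)$. For $\kappa>1$ its minimum over $t$ is $M(s)$, and each $t\in(0,1)$ is the minimizer for some $s$. The remaining values $t=1$ and $t=0$ are covered by $M(s)\sim s$ as $s\to0$ and $M(s)\sim1-s$ as $s\to1$. In all cases $A\ge J$. □

**EXAMPLE 5.1.** Let $p(x)$ be proportional to $\exp(-|x|^\lambda)$ with $0<\lambda<\frac12$. The log likelihood ratio for a shift $\Delta$ is bounded by $|\Delta|^\lambda$, and by (3.3)
$$K(\Delta,0)\sim\tfrac12p(0)|\Delta|^{1+2\lambda}\int(|y-1|^\lambda-|y|^\lambda)^2dy.$$
By Corollary 3.3, the largest fraction of Bahadur's bound that can be attained at all $\theta$ as $\varepsilon\to0$ is $2^{2\lambda-1}$.

We end by returning to fixed errors. The optimal M-estimator of Kester and Kallenberg (1986, Theorem 3.4) is tuned to one value of $\varepsilon$. For smooth symmetric densities, such as the Cauchy and the logistic, tuning is unnecessary if optimality is understood in the minimax sense. We do not claim that the estimator below is equivariant.

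**THEOREM 5.2.** *Let $p$ be positive and symmetric about $0$, and let $l=\log p$ have bounded derivatives of all orders $\ge1$. There are $\varepsilon_0>0$ and one estimator such that*

$$\inf_\theta e(\varepsilon,\theta)=C(-\varepsilon,\varepsilon)\qquad\text{for all }0<\varepsilon<\varepsilon_0.$$

*For each such $\varepsilon$, no estimator has a larger infimum.*

**PROOF.** Consider the arc from $P_0$ to $P_\Delta$. Put $u_\Delta(x)=-\int_0^1l'(x-t\Delta)\,dt$, so that $R_\alpha$ has density proportional to $p\exp(\alpha\Delta u_\Delta)$. Let $v(\alpha,\Delta)$ be the variance of $u_\Delta$ under $R_\alpha$. It is a smooth function of $(\alpha\Delta,\Delta)$. By symmetry of $p$ it is even in $\Delta$ and in $z=\alpha-\frac12$. Hence, for a constant $A$,

$$v(\alpha,\Delta)=I+\Delta^2(A+\tfrac12\kappa_4z^2)+O(\Delta^4).$$

Here $I=El'^2$, $\kappa_4=El'^4-3I^2$, and expectations are under $P_0$.

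To find $A$, take $\alpha=\frac12$ and move the origin to $\Delta/2$. Up to terms of order $\Delta^4$, the density relative to $p$ becomes $1+\Delta^2(l''+I)/8$ and $-u_\Delta$ becomes $l'+\Delta^2l'''/24$. With $m=El'^2l''$ this gives
$$4A=\tfrac13El'l'''+\tfrac12(m+I^2).$$
Integration by parts yields $El''=-I$, $El'l'''=-El''^2-m$ and $El'^4=-3m$. Consequently

$$12A+\tfrac16\kappa_4=-\operatorname{Var}l''<0.\tag{5.2}$$

The inequality is strict because $l'$ is bounded and not constant.

By (3.3), $K(R_\alpha,0)=\alpha^2\Delta^2k(\alpha,\Delta)$, where

$$k(\alpha,\Delta)=\int_0^1s\,v(s\alpha,\Delta)\,ds=\tfrac12\Big[I+\Delta^2\Big\{A+\kappa_4\Big(\frac{\alpha^2}4-\frac\alpha3+\frac18\Big)\Big\}\Big]+O(\Delta^4).$$

Replacing $\alpha$ by $1-\alpha$ gives $K(R_\alpha,\Delta)$. In particular $C(-\varepsilon,\varepsilon)=\varepsilon^2k(\frac12,2\varepsilon)$. Let $\chi$ be the smooth inverse near $0$ of $\varepsilon\mapsto\varepsilon\,k(\frac12,2\varepsilon)^{1/2}$, and put $\rho(\theta,r)=\chi(\sqrt r)$. For $\Delta>0$ condition (2.3) reads $F\ge0$, where

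$$F(\alpha,\Delta)=\chi\big(\alpha\Delta\sqrt{k(\alpha,\Delta)}\big)+\chi\big((1-\alpha)\Delta\sqrt{k(1-\alpha,\Delta)}\big)-\Delta.$$

The first term equals

$$\alpha\Delta+\frac{\Delta^3}{2I}\Big\{A(\alpha-4\alpha^3)+\kappa_4\Big(\frac{\alpha^3}6-\frac{\alpha^2}3+\frac\alpha8\Big)\Big\}+O(\Delta^5).$$

Adding the same expression at $1-\alpha$ and using (5.2), we find

$$F=-\frac{z^2\Delta^3}{2I}\big(12A+\tfrac16\kappa_4\big)+O(\Delta^5)=\frac{z^2\Delta^3}{2I}\operatorname{Var}l''+O(\Delta^5).$$

Now $F$ is smooth and even in $z$, and it vanishes identically at $z=0$ by the definition of $\chi$. So $F=z^2\Delta^3F_1$, where $F_1$ is continuous and $F_1(\alpha,0)=\operatorname{Var}l''/(2I)>0$. It follows that $F\ge0$ on $[0,1]\times[0,\Delta_0]$ for some $\Delta_0>0$.

By Pinsker's inequality we can choose $r_0$ so small that $C(\eta,\theta)\le r_0$ implies $|\eta-\theta|\le\Delta_0$, and that $\rho$ is defined on $[0,r_0]$. Theorem 2.4 gives an estimator attaining $\rho$ up to $r_0/2$. By continuity of $C(-\varepsilon,\varepsilon)$, it has $e(\varepsilon,\theta)\ge C(-\varepsilon,\varepsilon)$ for all $\theta$ and all $\varepsilon<\varepsilon_0=\chi(\sqrt{r_0/2})$.

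Conversely, if $\varepsilon'>\varepsilon$, Proposition 1.1 shows that no estimator has both $e(\varepsilon,-\varepsilon')$ and $e(\varepsilon,\varepsilon')$ larger than $C(-\varepsilon',\varepsilon')$. Let $\varepsilon'\downarrow\varepsilon$. □
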